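# Universal Exploration for Convex Q-Learning

Claude

*Autonomous unpublished manuscript*

### Sinusoids, Chirps, and a Fundamental Lemma Without Superposition

## Abstract

Convex Q-learning imposes the Bellman inequality at observed state-input pairs. It was designed to be trained with a deterministic probing signal, such as a mixture of sinusoids. Can this signal be chosen before the plant is known, with a guarantee that the optimal value function is recovered? Persistent excitation does not settle the matter, because inequalities are not preserved under linear combination of the data.

The answer has three parts:

(i) No mixture of sinusoids, finite or infinite, works for all linear plants of order two. Near resonance the value function is overestimated by an arbitrary factor, and in the limit the learned policy does not depend on the cost.

(ii) A mixture of $3(n+1)$ linear chirps per input works for every controllable linear plant of order at most $n$, under any stabilizing training feedback. The reason is a version of Willems' fundamental lemma that needs no linear combinations: the observed trajectory is itself dense in a fixed fraction of the unit-energy reachable set. The fraction does not depend on the plant, and tends to one as chirps are added. A local version holds for nonlinear plants.

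(iii) At least $(n-1)/2$ chirps are necessary, and no uniquely ergodic signal works for all orders.

## 1 Introduction

The subject of this paper is the choice of training input for the convex Q-learning algorithm of Mehta and Meyn [12]. The plant is deterministic,

$$x(k+1)=\mathsf F(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\ u(k)\in\mathbb R^m,\qquad \mathsf F(0,0)=0,$$

and we write $z=(x,u)$. The cost $c\ge0$ is continuous, coercive, and zero only at the origin. The value function and Q-function are

$$J^\star(x)=\inf_{\boldsymbol u}\sum_{k\ge0}c(z(k))\quad\text{with }x(0)=x,\qquad\qquad Q^\star=c+J^\star\circ\mathsf F .$$

Except in Section 3.1 the plant is linear: $\mathsf F(x,u)=Fx+Gu$, with $(F,G)$ controllable.

**Background** The value function is the largest continuous solution of $J(x)\le c(z)+J(\mathsf F(z))$ with $J(0)=0$. Convex Q-learning maximizes an average of $J$, and enforces this inequality along a training trajectory. We take the training input to be

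$$u(k)=K_0x(k)+a\,\xi(k),\tag{1}$$

where $F_0=F+GK_0$ has spectral radius less than one, and $a>0$. The probing signal $\xi$ is deterministic. The ergodicity assumption of [12], as it applies to this signal, is the following.

> **(Aξ)** $\xi(k)=g(\omega(k))$ and $\omega(k+1)=\mathsf H(\omega(k))$, with $g$ and $\mathsf H$ continuous on a compact metric space $\Omega$. The time average of each continuous function of $\omega(k)$ converges to a limit that does not depend on $\omega(0)$.

It is argued in [12] that random exploration is unnecessary, and sinusoids are proposed in its place. The algorithm is shown to converge to the solution of a steady-state convex program. This solution is identified with $(J^\star,Q^\star)$ in a setting with finitely many states and inputs.

In Euclidean space the steady state occupies a compact set whose shape depends on the unknown plant. So we ask: *is there one signal satisfying (Aξ) for which the steady-state program is exact on every plant of a given order?* A bound on the order is not a bound on the memory of the plant, so richness of the signal over a fixed window does not provide an answer.

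**Contributions.**

(i) Theorem 2.2 rules out every almost periodic signal that is not of period four, and the remaining degenerate case is covered by Prop. 3.2. These signals may be persistently exciting of every order.

(ii) Theorem 2.3 is the main result. It shows that a fixed mixture of chirps drives every stable linear plant of bounded order densely through an explicit ellipsoid centered at the equilibrium. Consistency of convex Q-learning follows in Corollary 2.4, which also covers non-quadratic costs and general function classes.

(iii) Prop. 3.2 shows that the number of chirps is optimal up to a constant factor, and that (Aξ) makes a bound on the order unavoidable.

**Literature review** The closest work is that of Lu, Mehta, Meyn and Neu [9]. They prove that a full-rank feature covariance makes the constraint region bounded, and they obtain exactness in the tabular case. They also report success with sinusoids on a scalar LQR problem. Boundedness can also be obtained by fitting the objective to the data [5, 11], which gives exactness for the evaluation of a fixed policy [5]. The constraint sampling theory of [4] requires independent samples from an idealized distribution. For linear plants, new inequalities can be synthesized by superposing trajectories [10], a step that convex Q-learning does not take. We know of no earlier result giving exactness on a continuous state space from a plant-independent signal satisfying (Aξ).

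Willems' fundamental lemma [16] states that persistent excitation makes the observed segments *span* the space of trajectories. A converse is given in [14], from which we borrow the word *universal*. Inputs that fill a region of state space are studied in system identification, where the design is fitted to the plant; see for example [17].

The proof of Theorem 2.3 concerns a Minkowski sum of non-convex sets. Such a sum is close to its convex hull by the Shapley–Folkman theorem [6], and sums of non-flat continua have interior points [1]. Here the sum must contain a prescribed ball, with no bound on the diameters of the summands. We combine the shifted grids of Kolmogorov and Ostrand [8, 13] with the barrier method of Batson, Spielman and Srivastava [2]. The ergodic theory of chirps is due to Weyl and Furstenberg [15, 7].

Section 2 contains the main results. Nonlinear plants and lower bounds are treated in Section 3, an example in Section 4, and open problems in Section 5. All proofs are in the appendices.

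## 2 Universal Exploration

### 2.1 Convex Q-learning and the limit set

Fix a probability measure $\mu$ on $\mathbb R^n$, and a class of pairs $(J,Q)$ of continuous functions with $J(0)=0$.

> **Convex Q-learning on a data set $\mathsf D$**
>
> $$\max_{J,Q}\ \langle\mu,J\rangle\qquad\text{s.t.}\qquad J(x)\le Q(z)=c(z)+J(\mathsf F(z)),\quad z=(x,u)\in\mathsf D.\tag{2}$$

This is the LP algorithm of [12] with every observation given its own constraints. Galerkin relaxation can only increase its value.

Let $\mathsf Z$ be the set of limit points of $\{z(k)\}$ under (1). The *steady-state program* is (2) with $\mathsf D=\mathsf Z$.

**Lemma 2.1.** *Let $c_{\mathsf Z}=\inf\{c(z):z\notin\mathsf Z\}$. Suppose that the function class contains $(J^\star,Q^\star)$, and that $\mu\{J^\star<c_{\mathsf Z}\}=1$. Then $(J^\star,Q^\star)$ solves the steady-state program, and every solution satisfies $J=J^\star$ $\mu$-a.e.*

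In the *LQR setting* the cost is $c=x^\intercal Sx+u^\intercal Ru$ with $S,R>0$, and $\Sigma_\mu=\int xx^\intercal\,d\mu$ is finite and positive definite. The class consists of all quadratic forms $J(x)=x^\intercal Mx$ and $Q$. We write $J^\star(x)=x^\intercal M^\star x$. The greedy policy for $c+J\circ\mathsf F$ has gain

$$K(M)=-(R+G^\intercal MG)^{-1}G^\intercal MF .$$

Call $\xi$ **universal of order $n$** if $M^\star$ is the unique solution of the steady-state program in every LQR setting with state dimension at most $n$, for every stabilizing $K_0$ and every $a>0$.

The negative results below concern constraints imposed through data, as in (2). They do not apply if the quadratic structure is used to impose $Q\ge J$ as a matrix inequality.

### 2.2 Sinusoids are not universal

A sequence is *almost periodic* if it is a uniform limit of finite mixtures of sinusoids. Periodic signals, including pseudo-random binary sequences, are examples.

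If a scalar almost periodic $\xi$ does not satisfy $\xi(k+4)\equiv\xi(k)$, then it has a frequency $\nu\in(0,\pi)$, $\nu\ne\pi/2$, for which

$$\hat\xi:=\lim_{N\to\infty}\frac1N\sum_{k<N}\xi(k)e^{-\mathrm i\nu k}\ne0 .$$

Apply $u=\xi$ to the damped oscillator

$$F=(1-\delta)O_\nu,\qquad O_\nu=\begin{bmatrix}\cos\nu&-\sin\nu\\ \sin\nu&\cos\nu\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\end{bmatrix}.\tag{3}$$

**Theorem 2.2.** *The following hold for the plant (3) in the LQR setting, as $\delta\downarrow0$.*

(i) *For fixed $S,R,\mu$, the optimal cost $\langle\mu,J^\star\rangle$ is bounded, while the value of the steady-state program is at least a positive constant times $1/\delta$.*

(ii) *Let $M_\delta$ be optimizers, or any feasible points whose objective values tend to infinity. Then $K(M_\delta)\to-G^\intercal O_\nu$, regardless of $S$, $R$ and $\mu$.*

(iii) *For each $C<\infty$ there are $S,R,\mu$ such that the $\mu$-average cost of the policy $K(M_\delta)$ exceeds $C\langle\mu,J^\star\rangle$ for all small $\delta$.*

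The cause is geometric. Each sinusoid contributes an ellipse to the steady state, with size set by the gain of the plant at that frequency. When one ellipse is much larger than the others combined, their sum has a hole around the equilibrium.

### 2.3 A fundamental lemma for chirps

The remedy is to let each frequency drift.

> **Chirp exploration**
>
> Choose sweep rates $\{\alpha_{\ell j}\}$ that, together with $\pi$, are linearly independent over $\mathbb Q$. Square roots of distinct primes will do. With arbitrary $\beta_{\ell j}$ and $\phi_{\ell j}$, set
>
> $$\xi_\ell(k)=\frac1L\sum_{j=1}^L\cos\bigl(\alpha_{\ell j}k^2+\beta_{\ell j}k+\phi_{\ell j}\bigr),\qquad 1\le\ell\le m.\tag{4}$$

Each component is bounded by one, and (Aξ) is verified in Appendix B.

Consider trajectory segments $z_T(k)=(z(k-T+1),\dots,z(k))$ of length $T\ge1$. Up to a vanishing transient,

$$z_T(k)=a\sum_{t\ge0}h_t\,\xi(k-t),$$

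where $\{h_t\}$ is the closed-loop impulse response. The segments reachable with unit energy form the ellipsoid

$$\mathcal E_T=\Bigl\{\sum_{t\ge0}h_te_t\ :\ \sum_{t\ge0}|e_t|^2\le1\Bigr\}.$$

By controllability, $\mathcal E_T$ is a neighborhood of the origin in the space of all length-$T$ trajectories. In particular $\mathcal E_1$ is a neighborhood of the origin in $\mathbb R^{n+m}$. Define

$$\rho(d,L)=1-\frac dL-\frac{d+\sqrt{dL}}{\sqrt2\,L}.\tag{5}$$

This is a decreasing function of $d/L$. It is positive for $L\ge3d$, exceeds $0.6$ for $L\ge10d$, and tends to one as $L/d\to\infty$.

**Theorem 2.3.** *Apply the input (1), (4) with $L\ge3(n+T)$. For every plant of order $n$, every stabilizing $K_0$ and every $x(0)$, each point of the ellipsoid*

$$a\,\rho(n+T,L)\,\mathcal E_T$$

*is a limit point of $\{z_T(k)\}$.*

Thus every length-$T$ trajectory, after scaling, is a limit of segments that are actually observed. No assumption is made on damping or conditioning. The factor $\rho$ cannot be replaced by a number greater than one: if $K_0=0$ then $|u_1(k)|\le a$, while $\mathcal E_1$ contains a point with $u_1=1$.

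A chirp contributes a connected *family* of ellipses, indexed by its instantaneous frequency. By Parseval's identity, the mean-square shape of this family is the Gramian of its input channel, whatever the sweep rate. In this average sense no chirp dominates another. Appendix A turns this into an exact covering.

### 2.4 Consistency

**Corollary 2.4.** *The signal (4) with $L\ge3(n+1)$ is universal of order $n$. Moreover, the following hold for every plant of order at most $n$.*

(i) *In the LQR setting, the program (2) with $\mathsf D=\{z(k):k<N\}$ has a solution for all large $N$. Any choice of solutions converges to $(J^\star,Q^\star)$ as $N\to\infty$, and the greedy gains converge to the optimal gain.*

(ii) *Take any cost $c$, any function class containing $(J^\star,Q^\star)$, and any $\mu$ with compact support. If $a$ is large enough that*

$$\max_{\operatorname{supp}\mu}J^\star<\inf\{c(z):z\notin a\,\rho(n+1,L)\,\mathcal E_1\},$$

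*then every solution of the steady-state program agrees with $J^\star$ on the support of $\mu$.*

## 3 Extensions and Limitations

### 3.1 Nonlinear plants

The proof of Theorem 2.3 is topological, so it is robust to small perturbations of the dynamics.

**Proposition 3.1.** *Suppose that $\mathsf F$ is $C^1$, that its linearization $(F,G)$ at the origin is controllable, and that $K_0$ stabilizes the linearization. Apply (1), (4) with $L\ge3(n+1)$, and fix $0<\rho_0<\rho(n+1,L)$. Then for all sufficiently small $a$ and $|x(0)|$,*

$$\mathsf Z\supset a\rho_0\,\mathcal E_1,$$

*where $\mathcal E_1$ is defined by the linearization.*

Lemma 2.1 does not use linearity, and here $c_{\mathsf Z}>0$. If the function class contains $(J^\star,Q^\star)$, the steady-state program is therefore exact for every $\mu$ supported sufficiently near the equilibrium.

### 3.2 How many chirps?

Say that a signal *fails* on a stable plant if, with $u=\xi$, the ratio of the steady-state value to $\langle\mu,J^\star\rangle$ is unbounded over the LQR settings $(S,R,\mu)$.

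**Proposition 3.2.**

(i) *If $2L<n-1$, the signal (4) fails on some stable controllable plant of order $n$.*

(ii) *Every non-zero scalar periodic signal fails on some stable controllable plant of order two.*

(iii) *Every scalar signal that satisfies (Aξ) and has positive mean square fails on the delay line $x(k)=(u(k-1),\dots,u(k-n))$, for all large $n$.*

The least number of chirps per input that gives universality of order $n$ thus lies between $(n-1)/2$ and $3(n+1)$.

Part (iii) identifies what is lost by giving up noise. An i.i.d. input, uniform on $[-1,1]^m$, almost surely approximates each finite input sequence in this cube infinitely often. This gives $\mathsf Z\supset a\mathcal E_1$ for linear plants of every order. It requires arbitrarily long quiet intervals, which (Aξ) excludes.

## 4 Example

Take the oscillator (3) with $\nu=\pi/3$, and let

$$c(x,u)=(x_1+x_2)^2+\varepsilon(|x|^2+u^2).$$

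Consider the initial state $x^0=(1,-1)$, with $\delta$ small. The input can hold the state on the line $x_1+x_2=0$, where it shrinks by a factor close to $(\sqrt3-1)/2$ at each step. Hence $J^\star(x^0)=O(\varepsilon)$.

Train first with any mixture of sinusoids that includes the frequency $\pi/3$. The steady state is confined to a thin annulus of radius approximately $|\hat\xi|/\delta$. As $\delta\downarrow0$ the learned policy tends to

$$u=-\tfrac12x_1+\tfrac{\sqrt3}{2}x_2 .$$

In this limit $x^0$ is sent to $(0,(\sqrt3-1)/2)$, and the state is halved at each later step. The total cost is at least $2(2-\sqrt3)/3\approx0.18$, however small $\varepsilon$ may be.

Now train with chirps, taking $K_0=0$ and $a=1$. Nine chirps suffice for convergence to the optimal policy, for every $\delta\in(0,1)$. The controllability Gramian is $I/(4\delta)+O(1)$, so $\mathcal E_1$ is approximately $\{4\delta|x|^2+u^2\le1\}$. With thirty chirps the closure of the trajectory contains $0.6\,\mathcal E_1$.

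## 5 Conclusions

Deterministic exploration is sufficient for convex Q-learning on linear plants of known order, but sinusoids are the wrong signal for this purpose. Adding a quadratic term to each phase removes the obstruction and preserves (Aξ).

The results are asymptotic, and give no bound on the run length. Such bounds would require Diophantine conditions on the sweep rates. It is also open whether the fast convergence rates of quasi-stochastic approximation with sinusoids [3] can be combined with universality. Finally, the bounds on the number of chirps differ by a factor that tends to six.

# Appendices

## A Sums of families of ellipses

The first lemma is the upper barrier argument of [2], repeated for completeness.

**Lemma A.1.** *Let $Y_1,\dots,Y_L$ be random vectors in $\mathbb R^d$ with $\mathsf E[Y_jY_j^\intercal]=I$. There are values $y_j$ of $Y_j$ such that $\sum_jy_jy_j^\intercal\le(\sqrt d+\sqrt L)^2I$.*

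*Proof.* Put $\tau=\sqrt d/(\sqrt d+\sqrt L)$ and $b_j=d/\tau+j/(1-\tau)$, so that $b_L=(\sqrt d+\sqrt L)^2$. We choose the vectors in turn so that $A_j=\sum_{i\le j}y_iy_i^\intercal$ satisfies

$$A_j<b_jI,\qquad\operatorname{tr}(b_jI-A_j)^{-1}\le\tau .$$

This holds for $A_0=0$. Given $A_j$, let

$$B=(b_{j+1}I-A_j)^{-1},\qquad\Delta=\operatorname{tr}(b_jI-A_j)^{-1}-\operatorname{tr}B .$$

Diagonalizing $A_j$ gives $\Delta\ge\operatorname{tr}(B^2)/(1-\tau)$ and $\operatorname{tr}B\le\tau$. Hence $\operatorname{tr}(B^2/\Delta+B)\le1$, and some value $y$ of $Y_{j+1}$ satisfies

$$y^\intercal B^2y/\Delta+y^\intercal By\le1 .$$

This forces $y^\intercal By<1$, so that $A_{j+1}=A_j+yy^\intercal<b_{j+1}I$. The Sherman–Morrison formula then gives

$$\operatorname{tr}(b_{j+1}I-A_{j+1})^{-1}=\operatorname{tr}B+\frac{y^\intercal B^2y}{1-y^\intercal By}\le\operatorname{tr}B+\Delta\le\tau.\qquad\square$$

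Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

**Proposition A.2.** *Let $L\ge3d$, and let $v_1,\dots,v_L:\mathbb T\to\mathbb C^d$ be continuous with*

$$\frac1{2\pi}\int_{\mathbb T}|w^\intercal v_j(\beta)|^2\,d\beta=|w|^2,\qquad w\in\mathbb R^d.\tag{6}$$

*Set $s_j(\phi,\beta)=\operatorname{Re}(e^{\mathrm i\phi}v_j(\beta))$. For each $\rho_1<\rho(d,L)$ there are continuous maps $\gamma_j:\mathbb B\to\mathbb T^2$ such that*

$$\frac1L\sum_{j=1}^Lw^\intercal s_j(\gamma_j(w))\ge\rho_1\qquad\text{whenever }|w|=1 .$$

For a single unit vector $w$, (6) allows each term to be made at least one. The difficulty is to do so continuously in $w$. Each $\gamma_j$ will switch between good choices by way of a fixed base point, and at most $d$ of these maps will be switching at any given $w$.

*Proof.* **Step 1: base points.** If $(\phi,\beta)$ is uniform on $\mathbb T^2$, then (6) gives $\mathsf E[s_js_j^\intercal]=I/2$. By Lemma A.1 there are $o_j\in\mathbb T^2$ for which the vectors $p_j=s_j(o_j)$ satisfy

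$$\sum_j(w^\intercal p_j)^2\le\tfrac12(\sqrt d+\sqrt L)^2|w|^2,\qquad w\in\mathbb R^d.\tag{7}$$

**Step 2: paths.** Fix $\lambda>0$. For given $j$ and $w\in\mathbb R^d$, consider the open set

$$U=\{(\phi,\beta)\in\mathbb T^2:\ w^\intercal s_j(\phi,\beta)>-|w^\intercal p_j|-\lambda\}.$$

For fixed $\beta$, the left side of the inequality is a sinusoid in $\phi$ with mean zero, and the right side is negative. So the fiber of $U$ over each $\beta$ is a non-empty arc or the whole circle.

It follows that $U$ is connected. Indeed, if $U$ were split into two disjoint non-empty open sets, each fiber would lie in one of them, and their projections would split $\mathbb T$ in the same way. Since $U$ is open, it is path connected.

The set $U$ contains $o_j$. By (6) there is $\beta$ with $|w^\intercal v_j(\beta)|\ge|w|$, so $U$ also contains a point at which $w^\intercal s_j\ge|w|$. Let $\pi_{j,w}:[0,1]\to U$ be a path from $o_j$ to such a point.

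**Step 3: shifted grids.** Let

$$\Gamma_j=\{w\in\mathbb R^d:\ w_i\in\lambda(j/L+\mathbb Z)\text{ for some }i\},\qquad\chi_j(w)=\min\Bigl\{1,\frac{2L}\lambda\operatorname{dist}(w,\Gamma_j)\Bigr\}.$$

The set $\Gamma_j$ divides $\mathbb R^d$ into cubes of side $\lambda$. For $w\in\mathbb B$ in the closed cube with center $q$, define

$$\gamma_j(w)=\pi_{j,q}(\chi_j(w)).$$

This equals $o_j$ on the boundary of each cube, and finitely many cubes meet $\mathbb B$. So $\gamma_j$ is well defined and continuous.

If $\chi_j(w)<1$, then some coordinate of $w$ is at distance less than $\lambda/(2L)$ from $\lambda(j/L+\mathbb Z)$. A given coordinate has this property for at most one $j\in\{1,\dots,L\}$. Hence $\mathcal I(w)=\{j:\chi_j(w)<1\}$ has at most $d$ elements.

**Step 4: the estimate.** Let $b=\max_j\sup|s_j|$ and $\eta=(1+2b)\lambda\sqrt d$, and take $|w|=1$. The center $q$ of a cube containing $w$ satisfies $|w-q|\le\lambda\sqrt d$. Step 2, applied at $q$, therefore gives

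$$w^\intercal s_j(\gamma_j(w))\ \ge\ \begin{cases}1-\eta,&j\notin\mathcal I(w),\\ -|w^\intercal p_j|-\eta,&j\in\mathcal I(w).\end{cases}$$

By (7) and Cauchy–Schwarz,

$$\sum_{j\in\mathcal I(w)}|w^\intercal p_j|\le\frac{d+\sqrt{dL}}{\sqrt2}.$$

Summing over $j$ and dividing by $L$ gives the lower bound $\rho(d,L)-\eta$. The proof is completed by choosing $\lambda$ small. $\square$

## B Limit theory for chirp exploration

**The generator.** Let $\Omega=(\mathbb T^2)^{mL}$. On the factor with sweep rate $\alpha$, let

$$\mathsf H(\phi,\beta)=(\phi+\beta+\alpha,\ \beta+2\alpha).$$

This is a homeomorphism, and

$$\mathsf H^k(\phi,\beta)=(\phi+\beta k+\alpha k^2,\ \beta+2\alpha k),\qquad k\in\mathbb Z.\tag{8}$$

So (4) is $g(\omega(k))$ with $g_\ell(\omega)=L^{-1}\sum_j\cos\phi_{\ell j}$.

By (8), a non-trivial character of $\Omega$ evaluated along an orbit has the form $e^{\mathrm iP(k)}$. Here $P$ is a polynomial of degree one or two whose leading coefficient is an irrational multiple of $\pi$. Weyl's theorem [15] states that the averages of such a sequence tend to zero. Every forward or backward orbit is therefore equidistributed in $\Omega$, which gives (Aξ).

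**Proof of Theorem 2.3.** By linearity we may take $a=1$. The map

$$\zeta(\omega)=\sum_{t\ge0}h_t\,g(\mathsf H^{-t}\omega)$$

is continuous, and $z_T(k)-\zeta(\omega(k))\to0$. By equidistribution, the set of limit points of $\{z_T(k)\}$ is the compact set $\zeta(\Omega)$. It suffices to show that $\zeta(\Omega)\supset\rho_0\mathcal E_T$ whenever $0<\rho_0<\rho(n+T,L)$. Fix $\rho_1$ strictly between $\rho_0$ and $\rho(n+T,L)$.

Let $h_t^\ell$ be the $\ell$th column of $h_t$, and put

$$W_\ell=\sum_th_t^\ell(h_t^\ell)^\intercal,\qquad W=\sum_\ell W_\ell .$$

Each $h_t^\ell$ is a segment of a closed-loop trajectory forced through channel $\ell$ alone. Such a segment is a linear function of its initial state and $T$ scalars, so $d_\ell:=\operatorname{rank}W_\ell\le n+T$.

Factor $W_\ell=P_\ell P_\ell^\intercal$, where $P_\ell$ has $d_\ell$ independent columns. Then $h_t^\ell=P_\ell\tilde h_t^\ell$ for a summable sequence in $\mathbb R^{d_\ell}$ satisfying $\sum_t\tilde h_t^\ell(\tilde h_t^\ell)^\intercal=I$. By (8),

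$$\zeta(\omega)=\sum_\ell P_\ell\,\frac1L\sum_j\operatorname{Re}\bigl(e^{\mathrm i\phi_{\ell j}}v_{\ell j}(\beta_{\ell j})\bigr),\qquad v_{\ell j}(\beta)=\sum_{t\ge0}\tilde h_t^\ell\,e^{\mathrm i\alpha_{\ell j}t^2}e^{-\mathrm i\beta t}.$$

Parseval's identity shows that each $v_{\ell j}$ satisfies (6). Also $\rho(d_\ell,L)\ge\rho(n+T,L)>\rho_1$. So Prop. A.2 provides maps $\gamma_{\ell j}$ for each channel.

Define a continuous map $\gamma$ from the range of $W$ to $\Omega$, whose $(\ell,j)$ component is

$$\gamma_{\ell j}\Bigl(\frac{P_\ell^\intercal w}{\max\{1,|P_\ell^\intercal w|\}}\Bigr).$$

Channel $\ell$ contributes at least $\rho_1|P_\ell^\intercal w|$ to $w^\intercal\zeta(\gamma(w))$ when $|P_\ell^\intercal w|\ge1$, and a bounded amount otherwise. Hence, for a constant $C_1$,

$$w^\intercal\zeta(\gamma(w))\ge\rho_1\sum_\ell|P_\ell^\intercal w|-C_1\ge\rho_1\sqrt{w^\intercal Ww}-C_1 .$$

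Every $y\in\rho_0\mathcal E_T$ lies in the range of $W$ and satisfies $w^\intercal y\le\rho_0\sqrt{w^\intercal Ww}$. So on a sufficiently large sphere about the origin in the range of $W$,

$$w^\intercal\bigl[\zeta(\gamma(w))-y\bigr]\ge1\qquad\text{for all }y\in\rho_0\mathcal E_T.\tag{9}$$

The continuous vector field $w\mapsto\zeta(\gamma(w))-y$ takes values in the range of $W$, and points outward on this sphere. By Brouwer's theorem it has a zero inside. Thus $y\in\zeta(\Omega)$. $\square$

**Proof of Lemma 2.1.** Let $J$ be feasible, and suppose $J^\star(x)<c_{\mathsf Z}$. Take any trajectory from $x$ with total cost less than $c_{\mathsf Z}$. Each of its points lies in $\mathsf Z$. It converges to the origin, since $c(z(k))\to0$. Iterating the constraint gives

$$J(x)\le\sum_{k<N}c(z(k))+J(x(N)).$$

Let $N\to\infty$, and take the infimum over such trajectories, to obtain $J(x)\le J^\star(x)$. The pair $(J^\star,Q^\star)$ is feasible, so both claims follow. $\square$

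**Proof of Corollary 2.4.** Part (ii) follows from Theorem 2.3 with $T=1$, Lemma 2.1, and continuity of $J$ and $J^\star$.

In the LQR setting, let $\mathcal C$ be the set of symmetric $M$ for which $J(x)\le c(z)+J(\mathsf F(z))$ for *all* $z$. The inequality is homogeneous, and $\mathsf Z$ contains a neighborhood of the origin. So $\mathcal C$ is the feasible set of the steady-state program. Iteration along optimal trajectories gives $M\le M^\star$ on $\mathcal C$. Since $M^\star\in\mathcal C$ and $\Sigma_\mu>0$, the matrix $M^\star$ is the unique maximizer of $\operatorname{tr}(\Sigma_\mu M)$ on $\mathcal C$. This proves universality.

For (i), iterate the inequality along a trajectory that steers $0$ to $x$ in $n$ steps. This bounds $M$ from below on $\mathcal C$, so $\mathcal C$ is compact.

Let $\mathcal C_N$ be the set of $M$ feasible for the first $N$ observations. These closed convex sets decrease to $\mathcal C$. For $\varepsilon>0$, the compact sets $\mathcal C_N\cap\{M:\operatorname{dist}(M,\mathcal C)=\varepsilon\}$ decrease to the empty set, and so are eventually empty. By convexity, $\mathcal C_N$ then lies within distance $\varepsilon$ of $\mathcal C$.

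Consequently optimizers $M_N$ exist for large $N$ and form a bounded sequence. Each limit point lies in $\mathcal C$ and has objective value at least that of $M^\star$. Hence $M_N\to M^\star$.

Finally, the quadratic forms that vanish on the first $N$ observations form decreasing subspaces with trivial intersection. These subspaces are trivial for large $N$, and then the equality in (2) forces $Q=c+J\circ\mathsf F$ everywhere. Convergence of $Q$ and of the greedy gain follows. $\square$

**Proof of Prop. 3.1.** Write the closed-loop map as

$$f(x,e)=\mathsf F(x,K_0x+e)=F_0x+Ge+r(x,e),$$

where $r$ and its derivative vanish at the origin. Choose a norm for which $\|F_0\|<1$. There is a closed ball $B_0$ about the origin such that, uniformly for small $e$, the map $f(\cdot,e)$ is a contraction of $B_0$ into itself.

For small $a$, the operator

$$X\mapsto f(X\circ\mathsf H^{-1},\ a\,g\circ\mathsf H^{-1})$$

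is then a contraction on $C(\Omega,B_0)$. Its fixed point $X_a$ satisfies $\sup\|X_a\|=O(a)$, and $x(k)-X_a(\omega(k))\to0$ whenever $x(0)\in B_0$. Thus $\mathsf Z=\zeta_a(\Omega)$, with $\zeta_a=(X_a,\ K_0X_a+ag)$.

Iterating the fixed point equation gives

$$X_a=\sum_{t\ge0}F_0^t\bigl[aGg+r(X_a,ag)\bigr]\circ\mathsf H^{-t-1},$$

in which $r(X_a,ag)=o(a)$ uniformly. So $\zeta_a/a\to\zeta$ uniformly, where $\zeta$ is the map from the proof of Theorem 2.3 for the linearization, with $T=1$.

Controllability gives $W>0$. For small $a$, the left side of (9) remains positive when $\zeta$ is replaced by $\zeta_a/a$, simultaneously for all $y\in\rho_0\mathcal E_1$. Brouwer's theorem completes the proof as before. $\square$

## C Counterexamples

**Proof of Theorem 2.2.** Identify $\mathbb R^2$ with $\mathbb C$, so that

$$x(k+1)=(1-\delta)e^{\mathrm i\nu}x(k)+u(k),\qquad u(k)\in\mathbb R .$$

Extend $\xi$ to an almost periodic sequence on $\mathbb Z$. The steady-state response is

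$$x_\delta(k)=\sum_{t\ge0}(1-\delta)^te^{\mathrm i\nu t}\xi(k-1-t).$$

The sequence $(x_\delta(k),\xi(k))$ is almost periodic, so $\mathsf Z$ is the closure of its range. We claim that

$$\sup_k\bigl|\delta x_\delta(k)-\hat\xi e^{\mathrm i\nu(k-1)}\bigr|\to0\qquad\text{as }\delta\downarrow0.\tag{10}$$

For a complex exponential this follows by summing a geometric series. Both terms in (10) are linear in $\xi$ and bounded by $B:=\sup|\xi|$. So the claim extends to uniform limits of finite sums of exponentials.

(i) The plant is controllable at $\delta=0$, so two-step deadbeat control bounds $M^\star$ uniformly for small $\delta$.

By (10), $|x|\ge|\hat\xi|/(2\delta)$ on $\mathsf Z$ for small $\delta$. Therefore, on $\mathsf Z$,

$$|x|^2-|\mathsf F(x,u)|^2\le2\delta|x|^2+2B|x|\le\delta C_2|x|^2,\qquad C_2=2+4B/|\hat\xi| .$$

It follows that $J(x)=\lambda_{\min}(S)|x|^2/(\delta C_2)$ is feasible.

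(ii) We have $\|M_\delta\|\to\infty$. Let $\bar J$ be the quadratic form of a limit point of $M_\delta/\|M_\delta\|$. Multiply the constraint at time $k$ by $\delta^2/\|M_\delta\|$. The cost term vanishes in the limit, and (10) gives

$$\bar J(\hat\xi e^{\mathrm i\nu(k-1)})\le\bar J(\hat\xi e^{\mathrm i\nu k})\qquad\text{for all }k .$$

Write $\bar J(x)=m_0|x|^2+\operatorname{Re}(m_2x^2)$. The sequence $\operatorname{Re}(m_2\hat\xi^2e^{2\mathrm i\nu k})$ is non-decreasing, almost periodic and of mean zero, so it vanishes identically. Since $e^{2\mathrm i\nu}$ is not real, $m_2=0$.

The objective values are positive, so $m_0\ge0$. Hence $M_\delta/\|M_\delta\|\to I$ in operator norm, and $K(M_\delta)\to-G^\intercal O_\nu$.

(iii) Choose $\psi\ne-\nu$ close enough to $-\nu$ that

$$0<|\sin(\nu+\psi)|<|\sin\psi|,\qquad\cos\psi\ne0 .$$

Let $x^0=e^{\mathrm i\psi}$, and for $0<\varepsilon\le1$ take

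$$c(x,u)=\operatorname{dist}(x,\mathbb Rx^0)^2+\varepsilon(|x|^2+u^2),\qquad\Sigma_\mu=x^0(x^0)^\intercal+\varepsilon I .$$

A real input keeps the state on the line $\mathbb Rx^0$, multiplying it by $(1-\delta)\sin(\nu+\psi)/\sin\psi$ at each step. Hence

$$\langle\mu,J^\star\rangle=J^\star(x^0)+\varepsilon\operatorname{tr}M^\star\le C_3\varepsilon,$$

with $C_3$ independent of $\varepsilon$ and of small $\delta$.

By (ii), the learned policy sends $x^0$ to a point that tends to $\mathrm i\sin(\nu+\psi)$. So the limit inferior of its average cost is at least $\sin^2(\nu+\psi)\cos^2\psi>0$. This bound does not depend on $\varepsilon$, and (iii) follows on taking $\varepsilon$ small. $\square$

**Lemma C.1.** *Let $F$ be stable and $u=\xi$. Suppose that $Fe=\lambda e$ for a real unit vector $e$, and that $\mathsf Z$ does not meet the line $\mathbb R(e,0)$. Then $\xi$ fails on this plant.*

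*Proof.* The form $c_0(x,u)=|x|^2-(e^\intercal x)^2+|u|^2$ is positive on the compact set $\mathsf Z$. So $c_0\ge\kappa|x|^2$ on $\mathsf Z$ for some $\kappa>0$.

Take $c=c_0+\varepsilon|x|^2$ and $\Sigma_\mu=ee^\intercal+\varepsilon I$. Then $J=\kappa|x|^2$ is feasible, and the steady-state value is at least $\kappa$. The input $u\equiv0$ gives $J^\star(e)\le\varepsilon/(1-\lambda^2)$, and bounds $M^\star$ uniformly for $\varepsilon\le1$. Thus $\langle\mu,J^\star\rangle=O(\varepsilon)$. $\square$

**Proof of Prop. 3.2.** (i) Consider the plant

$$x_i(k+1)=\lambda_ix_i(k)+u_1(k),\qquad1\le i\le n .$$

It is stable and controllable when the $\lambda_i\in(-1,1)$ are distinct. Each point of $\mathsf Z$ has $x_i=X(\omega,\lambda_i)$ for a common $\omega\in\mathbb T^{2L}$, where

$$X(\omega,\lambda)=\sum_{t\ge0}\lambda^tg_1(\mathsf H^{-t-1}\omega).$$

By (8), the derivatives in $\omega$ of the coefficients grow polynomially in $t$, so $X$ is smooth. For each $\omega$ it is analytic in $\lambda$. It is not identically zero in $\lambda$, because equidistribution gives its coefficients mean square $1/(2L)$.

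Every zero of $X$ therefore belongs to one of the sets

$$\{\partial_\lambda^qX=0,\ \partial_\lambda^{q+1}X\ne0\},\qquad q\ge0 .$$

By the implicit function theorem, these sets are covered by countably many graphs $\lambda=f_r(\omega)$ of smooth functions on open subsets of $\mathbb T^{2L}$.

If $x_2=\dots=x_n=0$ somewhere on $\mathsf Z$, then $(\lambda_2,\dots,\lambda_n)$ lies in the image of one of the countably many maps $(f_{r_2},\dots,f_{r_n})$. These images have measure zero in $\mathbb R^{n-1}$ when $2L<n-1$. Choose the poles outside them, and apply Lemma C.1 with $e$ the first coordinate vector.

(ii) Use the same plant with $n=2$. The phase $\omega$ now takes finitely many values, and each $X(\omega,\cdot)$ is a non-zero analytic function. Choose $\lambda_2$ outside their zeros, and apply Lemma C.1 as before.

(iii) The last coordinate vector $e$ satisfies $Fe=0$ for the delay line. If $\mathsf Z$ meets $\mathbb R(e,0)$, then by compactness the set

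$$\Omega_n=\{\omega\in\Omega:\ g(\mathsf H^k\omega)=0\text{ for }0\le k<n\}$$

is non-empty. These compact sets are decreasing. A point in their intersection would generate the zero signal, whereas (Aξ) gives the same positive mean square from every initial condition. So $\Omega_n$ is empty for all large $n$, and Lemma C.1 applies. $\square$
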